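# Attainment and Sharp Stability in the Duality for Regularized Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous barycenter solvers maximize a regularized dual objective and read the barycenter off the potentials. Li, Genevay, Yurochkin and Solomon justified this approach by a strong duality theorem, which neither provides optimal potentials nor says what nearly optimal ones are worth. We settle both questions. Potentials exist for every smooth, strictly convex, superlinear regularizer, on arbitrary probability spaces, whenever the primal value is finite. For the squared Euclidean cost, the duality gap bounds the $W_1$ error of the recovered barycenter through a modulus that does not depend on the regularizer or its strength. This modulus is optimal for each compactly supported input, up to a factor of order $\sqrt d$. For bounded densities, a gap $\delta$ gives an error $O(\sqrt\delta)$, where earlier bounds give $O(\sqrt{\delta/\epsilon})$. We also determine the worst-case regularization bias, which has order $\epsilon^{1/2}$ for the entropic regularizer and $\epsilon^{1/(d+2)}$ for the quadratic one.

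## 1 Introduction

Many tasks in statistics call for a single distribution that summarizes several others, such as posteriors fitted to different parts of a data set. The Wasserstein barycenter [AC11] is the summary that minimizes the average cost of transport to the inputs.

Li, Genevay, Yurochkin and Solomon [LGYS20] compute it without discretization. They regularize each transport problem relative to a fixed *support measure* and train the dual potentials by stochastic gradients. Their main theorem concerns a compact subset of $\mathbb R^d$ and the entropic or quadratic regularizer. It states that the primal and dual values agree, that a barycenter exists, and that a dual maximizer, if there is one, solves each transport problem to the barycenter. Training, however, returns inexact potentials, and the regularization strength $\epsilon$ in their experiments is as small as $10^{-5}$. One therefore wants a version of the theorem for inexact potentials that remains informative as $\epsilon\to0$.

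**Contributions.** We strengthen the theorem in two ways and then relate it to the unregularized problem.

- Theorem 1 proves duality and the existence of potentials for general regularizers, without compactness, continuity or integrability of the cost. In the setting of [LGYS20] it gives continuous maximizers, also for the quadratic regularizer.
- Theorem 2 bounds the error of the recovered barycenter by the duality gap, uniformly over regularizers and over support measures in a given ball. It has a matching lower bound for every compactly supported input. Proposition 3 identifies exactly the inputs for which the bound tends to zero, and Theorem 4 treats curved domains.
- Theorem 5 gives the sharp worst-case distance to the unregularized barycenter.

**Related Work.** The closest result on attainment is due to Gamage [Gam26], who obtains continuous maximizers for the entropic regularizer with continuous costs on compact metric spaces. That paper lists noncompact spaces and the small-regularization limit as further problems. Its proof improves a maximizing sequence by explicit entropic transforms. We follow this plan for Theorem 1(c), where the transforms are implicit and the barycenter density may vanish. For two fixed marginals, quadratically regularized potentials were constructed in [LMM21, Nut25].

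Kolesov et al. [Kol+23, Kol+24] bound the error of recovered barycenter plans by duality gaps. In the entropic case the gap is $\epsilon$ times a relative entropy, so Pinsker's inequality gives an error of order $\sqrt{\delta/\epsilon}$. The error bound of [GNR26] for two-marginal quadratic regularization also degenerates as $\epsilon\to0$. Without regularization, stability estimates are known for barycenters [CDM22] and for transport maps [Rua26, WW26]. In particular, [Rua26] converts objective gaps into errors of maps.

Chizat [Chi23] studies a family of entropic barycenters and measures their bias through the objective. Rates for regularized transport costs appear in [EN22, CPT23, MS23], and our entropic upper bound on the bias uses Minty's change of variables as in [CPT23, MS23]. Our main tool is a Sudakov–Fernique inequality for regularized maxima. For the softmax it is the interpolation argument of [Cha05].

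## 2 Background on Optimal Transport

Let $\mathcal X,\mathcal Y$ be measurable spaces and let $c:\mathcal X\times\mathcal Y\to[0,\infty)$ be measurable. A *regularizer* is a continuous, strictly convex function $R:[0,\infty)\to\mathbb R$ that is $C^1$ on $(0,\infty)$ and satisfies $R(a)/a\to\infty$ as $a\to\infty$. The *entropic* and *quadratic* regularizers are $\epsilon(a\ln a-a)$ and $\epsilon a^2/2$. Given a probability measure $\xi$ on $\mathcal X\times\mathcal Y$, set
$$W_R^\xi(\mu,\nu)=\inf\Big\{\int \big(ch+R(h)\big)\,d\xi:\ h\xi\text{ is a coupling of }\mu\text{ and }\nu\Big\}.$$

The conjugate $R^*(t)=\max_{a\ge0}(at-R(a))$ is $C^1$. Write $H=(R^*)'$ and $t_0=R'(0+)\in[-\infty,\infty)$. Then $H$ vanishes for $t\le t_0$ and is an increasing homeomorphism from $(t_0,\infty)$ onto $(0,\infty)$. The Fenchel–Young remainder
$$\Gamma(a,t)=R(a)+R^*(t)-at$$
is nonnegative, and it vanishes exactly when $a=H(t)$.

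We write $(f\oplus g)(x,y)=f(x)+g(y)$. The distance $W_1(\nu,\nu')$ is the supremum of $\int v\,d(\nu-\nu')$ over 1-Lipschitz $v$. The letter $G$ denotes an independent standard Gaussian vector in $\mathbb R^d$.

## 3 Regularized Wasserstein Barycenters

### 3.1 Primal and dual solutions

Fix probability measures $\mu_1,\dots,\mu_n$ on $\mathcal X$, positive weights $\lambda_i$ with sum one, and a probability measure $\eta$ on $\mathcal Y$, the support measure. Put $\xi_i=\mu_i\otimes\eta$. The primal problem is
$$P=\inf_\nu\sum_i\lambda_iW_R^{\xi_i}(\mu_i,\nu)=\inf_h\mathcal E(h),\qquad \mathcal E(h)=\sum_i\lambda_i\int\big(ch_i+R(h_i)\big)\,d\xi_i. \tag{1}$$
In the second infimum, the plans $\pi_i=h_i\xi_i$ have first marginals $\mu_i$ and a common second marginal $\nu$.

By *potentials* we mean real-valued measurable functions $(f_i,g_i)_{i\le n}$ with $\sum_i\lambda_ig_i=0$. The dual objective is
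$$D(f,g)=\sum_i\lambda_i\Big(\int f_i\,d\mu_i-\int R^*(f_i\oplus g_i-c)\,d\xi_i\Big).$$

**Theorem 1.** *Suppose $P<\infty$.*

*(a) Problem (1) has a unique solution $h$, and $P$ is the supremum of $D$ over bounded potentials.*

*(b) There are potentials such that $h_i=H(f_i\oplus g_i-c)$ $\xi_i$-a.e. for all $i$. If $c\in L^1(\xi_i)$ for all $i$, they can be chosen with $f_i\in L^1(\mu_i)$, $g_i\in L^1(\eta)$ and $D(f,g)=P$. They then maximize $D$ among integrable potentials.*

*(c) If $\mathcal X,\mathcal Y$ are compact metric spaces and $c$ is continuous, there is a continuous maximizer satisfying*
$$|f_i(x)-f_i(x')|\le\|c(x,\cdot)-c(x',\cdot)\|_\infty,\qquad \sum_i\lambda_i|g_i(y)-g_i(y')|\le2\|c(\cdot,y)-c(\cdot,y')\|_\infty. \tag{2}$$

The proof is in Appendix A. From now on $h_i,\pi_i,\nu$ refer to the solution of (1).

### 3.2 Solving for the source potentials

Assume from here on that $\mathcal Y$ is a compact metric space, $c$ is continuous in $y$, and $\int\max_yc(x,y)\,d\mu_i(x)<\infty$. For bounded measurable $u$ on $\mathcal Y$, let $a(u)$ be the unique number for which $q_u=H(u+a(u))$ is a probability density with respect to $\eta$. The Fenchel–Young inequality gives
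$$\Phi(u):=\min_{a\in\mathbb R}\Big\{\int R^*(u+a)\,d\eta-a\Big\}=\max_p\int\big(up-R(p)\big)\,d\eta, \tag{3}$$
where $p$ ranges over probability densities. The optimizers are $a(u)$ and $q_u$. The functional $\Phi$ is convex and monotone, and $\Phi(u+t)=\Phi(u)+t$ for constants $t$. Both $\Phi$ and $a$ are 1-Lipschitz in the supremum norm.

Let $g=(g_i)$ be bounded and measurable with $\sum_i\lambda_ig_i=0$, and put $u_{i,x}=g_i-c(x,\cdot)$. The best source potentials for $g$ are $f_i(x)=a(u_{i,x})$, each value being the root of one monotone scalar equation. They achieve
$$S(g)=\max_fD(f,g)=-\sum_i\lambda_i\int\Phi(u_{i,x})\,d\mu_i(x).$$
We call $P-S(g)$ the *gap* of $g$. It is at most $P-D(f,g)$ for any trained $f$. Since the terms $\lambda_i\int g_i\,d\nu$ cancel,
$$P-S(g)=\sum_i\lambda_i\delta_i,\qquad \delta_i=\int\Big[\Phi(u_{i,x})-\int\big(u_{i,x}h_i-R(h_i)\big)\,d\eta\Big]d\mu_i(x)\ge0. \tag{4}$$
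Here $\delta_i$ is the duality gap of $(f_i,g_i)$ in the problem $W_R^{\xi_i}(\mu_i,\nu)$. The case of zero gap is the last assertion of the theorem in [LGYS20].

### 3.3 Recovering the barycenter

The $i$th input yields the estimate
$$\nu_i^g(dy)=\Big(\int q_{u_{i,x}}(y)\,d\mu_i(x)\Big)\eta(dy).$$
Its accuracy is governed by the following quantities. Let $\mathcal C$ be the class of convex 1-Lipschitz functions on $\mathbb R^d$. For $X\sim\mu$, define
$$J_\mu(s)=\sup_{\phi\in\mathcal C}\mathbb E\big[\phi(X+sG)-\phi(X)\big],\qquad \omega_\mu(\delta)=\inf_{s>0}\frac{\delta+J_\mu(s)}{s}.$$
The function $\omega_\mu$ is concave and nondecreasing, and it depends only on $\mu$.

**Theorem 2.** *Let $\mathcal X=\mathbb R^d$ and $c(x,y)=|x-y|^2$, and let $\mathbb B$ be the closed unit ball.*

*(a) Suppose that the inputs have finite second moments and $\mathcal Y\subset r\mathbb B$. For every $R$, $\eta$, $g$ and $i$,*
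$$W_1(\nu_i^g,\nu)\le\sqrt{2\pi}\;r\;\omega_{\mu_i}\Big(\frac{\delta_i}{4r}\Big).$$

*(b) Let $\mu_1$ be any probability measure on $\mathbb B$ and let $\delta>0$. Take $n=2$, equal weights, and $\eta$ uniform on $\mathcal Y=\mathbb B$. There are an input $\mu_2$ on $\mathbb B$ and continuous $g_1=-g_2$ with the following property. For every regularizer $R_1$ and all sufficiently small $\epsilon>0$, the problem with $R=\epsilon R_1$ satisfies*
$$P-S(g)\le\delta\qquad\text{and}\qquad W_1(\nu_1^g,\nu)\ge\frac{\omega_{\mu_1}(\delta)}{12\sqrt d}.$$

The proof is in Appendix B. In the setting of (b), part (a) gives the upper bound $\sqrt{2\pi}\,\omega_{\mu_1}(\delta)$. Thus $\omega_{\mu_1}$ is the worst-case error for each individual $\mu_1$, up to a factor $31\sqrt d$. No convexity or smoothness is required of $g$.

**Remark.** The gap can be bounded without knowing $P$. In the setting of Theorem 1(c), let $c$ be $L$-Lipschitz in $y$ and put $\bar\nu^g=\sum_i\lambda_i\nu_i^g$. By (2) and the zero-sum constraint, the maximizer $g^*$ has $\lambda_i\operatorname{Lip}(g_i^*)\le L$. Testing (3) for $g_i^*-c(x,\cdot)$ with $q_{u_{i,x}}$ gives
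$$P-S(g)\le\sum_i\lambda_i\int(g_i-g_i^*)\,d(\nu_i^g-\bar\nu^g)\le\sum_i\big(L+\lambda_i\operatorname{Lip}(g_i)\big)W_1(\nu_i^g,\bar\nu^g).$$

## 4 Examples and Applications

**Regular and singular inputs.** If $\mu$ has a density of bounded variation on $\mathbb R^d$, let $V(\mu)$ be the total variation of that density.

**Proposition 3.** *Let $\mu$ be a probability measure on $\mathbb R^d$.*

*(a) $\omega_\mu(0+)=0$ if and only if every $\phi\in\mathcal C$ is differentiable $\mu$-a.e.*

*(b) If $V(\mu)<\infty$, then $\omega_\mu(\delta)\le\sqrt{2V(\mu)\delta}$.*

*(c) Suppose that $\mu$ is supported in $r\mathbb B$ and gives mass at most $M\rho^{d-1+\alpha}$ to every ball of radius $\rho$, where $0<\alpha\le1$. Then $J_\mu(s)\le Cs^{1+\alpha}$ and $\omega_\mu(\delta)\le C\delta^{\alpha/(1+\alpha)}$, with $C=C(d,r,M,\alpha)$. These exponents are optimal.*

The proof is in Appendix C. The condition in (a) also characterizes the measures for which Brenier's theorem holds with every target [Gig11]. By Theorem 2, for compactly supported inputs it is necessary and sufficient for recovery to be stable uniformly in the regularization and the remaining data.

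Part (b) gives the explicit inequality
$$\sum_i\frac{\lambda_i}{V(\mu_i)}\,W_1(\nu_i^g,\nu)^2\le\pi r\,\big(P-S(g)\big),$$
where inputs without a density of bounded variation are omitted from the sum. A Gaussian with covariance $\Sigma$ has $V\le(\operatorname{tr}\Sigma^{-1})^{1/2}$. Part (c) with $\alpha=1$ covers all bounded densities with compact support, whether or not the support is connected.

**Curved domains and other costs.** The square-root bound does not require Euclidean structure.

**Theorem 4.** *Let $\mathcal X$ be a closed connected Riemannian manifold of dimension $d$, with normalized volume $\mathrm{vol}$, and let $c$ be continuous. Suppose there are $\Lambda,\theta>0$ and, for each $x$, a bounded measurable map $b_x:\mathcal Y\to T_x\mathcal X$ such that, for all $z,y,y'$,*
$$c(\exp_xz,y)\le c(x,y)-z\cdot b_x(y)+\Lambda|z|^2,\qquad |b_x(y)-b_x(y')|\ge\theta\operatorname{dist}(y,y').$$
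*If $\mu_i\le M\,\mathrm{vol}$, then $W_1(\nu_i^g,\nu)^2\le4\pi dM\Lambda\theta^{-2}\delta_i$ for every $R$, $\eta$ and $g$.*

The proof is in Appendix B. The hypotheses hold for $c=\operatorname{dist}^2$ and $\mathcal Y=\mathcal X$ on every such manifold. Take $b_x(y)$ to be twice the initial velocity of a measurably chosen minimizing geodesic from $x$ to $y$. The first inequality is then the semiconcavity of the squared distance [Vil09, Chapter 10]. The second holds because the exponential maps are uniformly Lipschitz on balls of fixed radius.

**Regularization bias.** Let $\mathcal X=[-1,1]^d$ and $c=|x-y|^2$, and let $\eta$ be uniform on $\mathcal Y=[-2,2]^d$. Put $\ell=\epsilon^{1/2}$ for the entropic regularizer and $\ell=\epsilon^{1/(d+2)}$ for the quadratic one. Denote the unregularized barycenter by $\nu_0$.

**Theorem 5.** *If all inputs have Lebesgue densities at most $M$ and $\epsilon\le1$, then $W_1(\nu,\nu_0)\le C(d,M)\,\ell$. Conversely, for every $\epsilon\le\epsilon_0(d)$ there are two equally weighted inputs with densities at most $1$ for which $W_1(\nu,\nu_0)\ge\ell/C(d)$.*

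The proof is in Appendix D. Together with Theorem 2 and Proposition 3(c), it shows that potentials with gap $\delta$ satisfy
$$W_1(\bar\nu^g,\nu_0)\le C(d,M)\big(\sqrt\delta+\ell\big),$$
whatever the number of inputs and their weights. Accuracy $\tau$ is therefore certified by a gap of order $\tau^2$. With $\epsilon$ chosen so that $\ell=\tau$, a bound of order $\sqrt{\delta/\epsilon}$ would require a gap of order $\tau^4$ in the entropic case and $\tau^{d+4}$ in the quadratic case.

## 5 Conclusion

The regularized barycenter problem admits potentials whenever its value is finite. For the squared Euclidean cost, the worst-case error of inexact potentials is determined by the input through which the barycenter is recovered, and for regular inputs it stays controlled as the regularization vanishes. Our results do not bound the time that stochastic gradient methods need to reach a given gap. We also leave open whether the factor $\sqrt d$ between the two parts of Theorem 2 can be removed.

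## Broader Impact

This work is theoretical. Its bounds may help users of barycenter solvers decide when to stop training and how much regularization to accept.

## Appendix A. Proof of Theorem 1

**Part (a).** Regard $\mathcal E$ as a functional on $\prod_iL^1(\xi_i)$, equal to $+\infty$ unless $h\ge0$. It is strictly convex on its domain and lower semicontinuous by Fatou's lemma. Since $R$ is superlinear and $c\ge0$, its sublevel sets are uniformly integrable, hence weakly compact.

Put $\rho_i=\int h_i\,d\mu_i$ and define the bounded linear map
$$Ah=\Big(\int h_i\,d\eta,\ \ \rho_i-\sum_j\lambda_j\rho_j\Big)_{i\le n}$$
into $\prod_i(L^1(\mu_i)\times L^1(\eta))$. The constraint in (1) is $Ah=(1,0)_{i\le n}$, so (1) has a unique solution.

The function $\mathcal V(w)=\inf\{\mathcal E(h):Ah=w\}$ is proper and convex. Its sublevel sets are the images of those of $\mathcal E$, so it is lower semicontinuous. Weight all dual pairings by $\lambda_i$. The adjoint of $A$ then sends bounded $(f,\tilde g)$ to $(f_i\oplus g_i)_i$, where $g_i=\tilde g_i-\sum_j\lambda_j\tilde g_j$. For bounded $u$,
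$$\mathcal E^*(u)=\sum_i\lambda_i\int R^*(u_i-c)\,d\xi_i,$$
because the pointwise maximizers $H(u_i-c)$ are bounded. The Fenchel–Moreau identity $\mathcal V=\mathcal V^{**}$, evaluated at $(1,0)_{i\le n}$, now reads $P=\sup D$.

**Part (b).** For bounded potentials and $t_i=f_i\oplus g_i-c$, the marginal constraints give
$$P-D(f,g)=\sum_i\lambda_i\int\Gamma(h_i,t_i)\,d\xi_i. \tag{A.1}$$
Choose bounded potentials $(f^k,g^k)$ for which these differences are summable. Then $\Gamma(h_i,t_i^k)\to0$ outside a $\xi_i$-null set $N_i$. Now $\Gamma(a,t)\to\infty$ as $t\to+\infty$, and also as $t\to-\infty$ when $a>0$. Hence, for $(x,y)\notin N_i$,
$$f_i^k(x)+g_i^k(y)\text{ is bounded above in }k,\text{ and is bounded if }h_i(x,y)>0. \tag{A.2}$$

Choose $y_0$ such that, for every $i$, the section of $N_i$ at $y_0$ is $\mu_i$-null and $\int h_i(x,y_0)\,d\mu_i>0$. This holds for $\nu$-a.e. $y_0$. Subtract $g_i^k(y_0)$ from $g_i^k$ and add it to $f_i^k$. This preserves $t_i^k$, the constraint and the value of $D$. We now apply (A.2) three times.

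1. At $y=y_0$, it shows that $(f_i^k(x))_k$ is bounded for $x$ in a set of positive $\mu_i$-measure.
2. At a point $x$ of this set whose section of $N_i$ is $\eta$-null, it shows that $(g_i^k(y))_k$ is bounded above for $\eta$-a.e. $y$. This holds for all $i$, so the constraint $\sum_i\lambda_ig_i^k=0$ bounds these sequences below as well.
3. For $\mu_i$-a.e. $x$, the set $\{h_i(x,\cdot)>0\}$ has positive $\eta$-measure. Applying (A.2) at a typical point of this set shows that $(f_i^k(x))_k$ is bounded.

Thus $F_i=\sup_k|f_i^k|$ is finite a.e., and $(f_i^k)_k$ is bounded in $L^2((1+F_i^2)^{-1}\mu_i)$. The same construction applies to $g_i^k$. Apply weak compactness and Mazur's lemma in the product of these Hilbert spaces. We obtain convex combinations of the tails of $(f^k,g^k)$ that converge a.e. to finite limits $(f,g)$. Setting the limits to zero on the exceptional sets, simultaneously for all $g_i$, makes them potentials.

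The combinations are still maximizing, since $D$ is concave. Fatou's lemma in (A.1) gives $\Gamma(h_i,t_i)=0$ a.e., that is, $h_i=H(t_i)$.

Suppose now that $c\in L^1(\xi_i)$ for all $i$. Integrable potentials satisfy
$$D(f,g)=\sum_i\lambda_i\int\big(c+R(1)-\Gamma(1,t_i)\big)\,d\xi_i. \tag{A.3}$$
Testing the definition of $R^*$ at $a=0$ and $a=2$ gives $\Gamma(1,t)\ge|t|-C$. Fatou's lemma in (A.3), along the same combinations, shows that the limit $t_i$ is integrable. By Fubini's theorem so are $f_i$ and $g_i$, and the same use of Fatou's lemma gives $D(f,g)\ge P$.

It remains to check that $D\le P$ for all integrable potentials. We may assume $D(f,g)>-\infty$. The right side of
$$(f_i\oplus g_i)h_i\le ch_i+R(h_i)+R^*(t_i)$$
is then $\xi_i$-integrable, so $(g_i)_+\in L^1(\nu)$ for all $i$. The constraint gives $g_i\in L^1(\nu)$. Integrating the inequality and summing with weights $\lambda_i$ yields $D(f,g)\le P$.

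**Part (c).** Fix bounded $f$ and set
$$m_{i,y}(b)=\int H\big(f_i(x)+b-c(x,y)\big)\,d\mu_i(x).$$
This function is continuous and nondecreasing, has limits $0$ and $\infty$, and is strictly increasing where positive. If $t_0>-\infty$, it has a largest zero $b_i(y)$, and we redefine it as $b-b_i(y)$ for $b<b_i(y)$. In both cases $m_{i,y}$ is now an increasing homeomorphism from $\mathbb R$ onto an interval $I$. Here $I=\mathbb R$ if $t_0>-\infty$, and $I=(0,\infty)$ otherwise.

Let $\kappa=\|c(\cdot,y)-c(\cdot,y')\|_\infty$. Monotonicity of $H$ gives $|m_{i,y}^{-1}-m_{i,y'}^{-1}|\le\kappa$ on $(0,\infty)$. It gives the same bound for the largest zeros, so the inequality holds on all of $I$.

Let $\tau(y)$ be the unique root of $\sum_i\lambda_im_{i,y}^{-1}(\tau)=0$, and put $g_i(y)=m_{i,y}^{-1}(\tau(y))$. Then
$$\int H\big(f_i+g_i(y)-c(\cdot,y)\big)\,d\mu_i=\tau(y)_+\qquad\text{for every }i.$$
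This is the Lagrange condition for the convex minimization at $y$ under the zero-sum constraint. Hence $g$ maximizes $D(f,\cdot)$.

If $\tau(y)\le\tau(y')$, then $g_i(y)-g_i(y')\le\kappa$ for all $i$. These differences have weighted mean zero, so their absolute values have weighted mean at most $2\kappa$. By symmetry, the second bound in (2) holds for all $y,y'$. In particular $g$ is continuous.

Apply this replacement to a maximizing sequence from (a), and shift constants so that all $g_i^k$ vanish at a fixed point. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to some $g$ satisfying (2). Since $S$ is continuous, $S(g)=P$. Finally, $f_i(x)=a(g_i-c(x,\cdot))$ attains $S(g)$, and it satisfies (2) because $a$ is 1-Lipschitz. ∎

## Appendix B. Proofs of Theorems 2 and 4

**Lemma B.1.** *Let $u,v:\mathcal Y\to\mathbb R$ and $b:\mathcal Y\to\mathbb R^d$ be bounded and measurable, with $|v(y)-v(y')|\le|b(y)-b(y')|$ for all $y,y'$. Let $p$ be a probability density and put $B=\Phi(u)-\int(up-R(p))\,d\eta$. Then*
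$$\frac1{\sqrt{2\pi}}\int v\,(p-q_u)\,d\eta\le\frac B2+\mathbb E\,\Phi(u+G\cdot b)-\Phi(u).$$

*Proof.* Let $Z$ be a standard real Gaussian. Test (3) for $u+Zv$ with $p$ when $Z>0$ and with $q_u$ when $Z\le0$. Since $\mathbb EZ_+=1/\sqrt{2\pi}$,
$$\mathbb E\,\Phi(u+Zv)-\Phi(u)\ge\frac1{\sqrt{2\pi}}\int v\,(p-q_u)\,d\eta-\frac B2.$$
It therefore suffices to prove
$$\mathbb E\,\Phi(u+Zv)\le\mathbb E\,\Phi(u+G\cdot b). \tag{B.1}$$

Let $\psi_k$ be a mollification of $R^*$ at scale $1/k$, with a compactly supported kernel, plus $k^{-1}\ln(1+e^t)$. Then $\psi_k$ is smooth, $\psi_k''>0$, and $\psi_k'$ has range $(0,\infty)$. Define $\Phi_k$ by the minimum in (3), with $\psi_k$ in place of $R^*$. The convex functions of $a$ being minimized converge locally uniformly to a coercive function, so $\Phi_k\to\Phi$ pointwise. Each $\Phi_k$ is 1-Lipschitz. By dominated convergence, it is enough to prove (B.1) for $\Phi_k$.

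The function $\Psi(t,z)=\Phi_k(u+tv+z\cdot b)$ is convex and Lipschitz, and it is smooth by the implicit function theorem. Let $a$ be the minimizer at $(t,z)$ and put $m=\psi_k''(u+tv+z\cdot b+a)\,\eta$. Differentiating the condition $\int\psi_k'\,d\eta=1$ gives $\partial_ta=-\int v\,dm/m(\mathcal Y)$. Since $\partial_t\Psi=\int v\psi_k'\,d\eta$, we obtain the first of the following identities, and the second follows in the same way:
$$\partial_t^2\Psi=\frac{\iint|v(y)-v(y')|^2\,dm\,dm}{2m(\mathcal Y)},\qquad \Delta_z\Psi=\frac{\iint|b(y)-b(y')|^2\,dm\,dm}{2m(\mathcal Y)}.$$
Thus $\partial_t^2\Psi\le\Delta_z\Psi$. For $0<\theta<1$, Gaussian integration by parts gives
$$\frac d{d\theta}\,\mathbb E\,\Psi\big(\sqrt{1-\theta}\,Z,\sqrt\theta\,G\big)=\tfrac12\,\mathbb E\big[\Delta_z\Psi-\partial_t^2\Psi\big]\ge0.$$
The integration by parts is valid because each first partial derivative is bounded and is monotone in its own variable. Comparing $\theta=0$ with $\theta=1$ proves (B.1). ∎

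**Proof of Theorem 2(a).** The function
$$\phi(x)=\Phi(u_{i,x})+|x|^2=\Phi\big(y\mapsto g_i(y)-|y|^2+2x\cdot y\big)$$
is convex and $2r$-Lipschitz on $\mathbb R^d$. Let $v$ be 1-Lipschitz. Apply Lemma B.1 with $u=u_{i,x}$, $p=h_i(x,\cdot)$, the test function $2sv$, and $b(y)=2sy$. Then
$$\Phi(u+G\cdot b)-\Phi(u)=\phi(x+sG)-\phi(x).$$
Integrating against $\mu_i$ and using (4),
$$\frac{2s}{\sqrt{2\pi}}\int v\,d(\nu-\nu_i^g)\le\frac{\delta_i}2+2rJ_{\mu_i}(s).$$
Optimize over $v$ and $s$. ∎

**Proof of Theorem 2(b).** Let $X\sim\mu_1$ and $A=\omega_{\mu_1}(\delta)/(6\sqrt d)$. We have $A>0$, because $J_{\mu_1}(s)/s$ is positive and nondecreasing.

*Step 1: choosing a convex function.* For $\phi\in\mathcal C$ and a Borel selection $T$ of $\partial\phi$, put
$$\beta(z)=\mathbb E\big[\phi(X+z)-\phi(X)-z\cdot T(X)\big].$$
We claim that some $\phi,T,z$ satisfy
$$A|z|<\beta(z)\le\delta. \tag{B.2}$$
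Suppose not, and let $\rho=\delta/A$. Then $\beta(z)\le\delta$ whenever $|z|\le\rho$. Otherwise, continuity would give $z'$ with $|z'|<\rho$ and $\beta(z')=\delta$, which satisfies (B.2). Consequently
$$\mathbb E\big[\phi(X+z)+\phi(X-z)-2\phi(X)\big]\le2\delta\qquad(\phi\in\mathcal C,\ |z|\le\rho).$$
A second difference with step $kz$ is a sum of $k^2$ second differences with step $z$ of translates of $\phi$, and $\mathcal C$ is invariant under translation. By the symmetry of $G$, for $s=\rho/\sqrt d$,
$$J_{\mu_1}(s)\le\delta\,\mathbb E\big\lceil|G|/\sqrt d\,\big\rceil^2\le4\delta.$$
Hence $\omega_{\mu_1}(\delta)\le5\delta/s=\frac56\omega_{\mu_1}(\delta)$, a contradiction.

*Step 2: the input and the potentials.* Fix $\phi,T,z$ as in (B.2). Put $\mu_2=T_\#\mu_1$ and $\psi=\phi(\cdot+z)$, and define
$$f_1=\tfrac12|\cdot|^2-\psi,\qquad f_2=\tfrac12|\cdot|^2-\psi^*,\qquad g_1(y)=\min_{x\in\mathbb R^d}\{|x-y|^2-f_1(x)\}=-g_2(y).$$
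The function $g_1(y)+|y|^2$ is the Moreau envelope of $\psi$ evaluated at $2y$, so $g_1$ is continuous. We have $f_1\oplus g_1\le c$, with equality exactly when $2y-x\in\partial\psi(x)$. For $x\in\mathbb B$, such points $y$ exist and lie in $\mathbb B$. The inequality $|x-y|^2+|x'-y|^2\ge\frac12|x-x'|^2$ gives $f_2\oplus g_2\le c$.

Let $P_0=\frac14\mathbb E|X-T(X)|^2$. Jensen's inequality in (3) gives $-\Phi(u)\ge\inf(-u)+R(1)$. Moreover $\psi^*(T(x))=(x-z)\cdot T(x)-\phi(x)$. Therefore
$$S(g)-\epsilon R_1(1)\ge\tfrac12\mathbb E\big[f_1(X)+f_2(T(X))\big]=P_0-\tfrac12\beta(z).$$
To bound $P$, couple both $X$ and $T(X)$ with $(1-\theta)\frac{X+T(X)}2+\theta U$, where $U\sim\eta$ is independent. These plans have densities at most $\theta^{-d}$. Letting $\epsilon\to0$ and then $\theta\to0$ gives $\limsup P\le P_0$. So $P-S(g)\le\delta$ for small $\epsilon$.

*Step 3: comparing means.* Glue the optimal plans into a triple $(X_1,X_2,Y)$, and put $\bar m=\frac12\mathbb E[X+T(X)]$. The coupling $(X,T(X))$ is optimal for the squared distance, because $T\in\partial\phi$. Thus
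$$P-\epsilon R_1(1)\ge\tfrac14\mathbb E|X_1-X_2|^2+\mathbb E\big|Y-\tfrac{X_1+X_2}2\big|^2\ge P_0+|\mathbb EY-\bar m|^2.$$
The mean of $\nu$ therefore tends to $\bar m$.

Fix $x\in\mathbb B$. Testing (3) with bounded densities concentrated near a maximizer of $u_{1,x}$ shows that $\int u_{1,x}\,q_{u_{1,x}}\,d\eta\to\max u_{1,x}$. Every weak limit of $q_{u_{1,x}}\eta$ is thus concentrated where $2y-x\in\partial\phi(x+z)$. At those points,
$$z\cdot(2y-x)\ge\phi(x+z)-\phi(x).$$
Fatou's lemma gives $\liminf\int z\cdot y\,d\nu_1^g\ge z\cdot\bar m+\frac12\beta(z)$. Using the test function $y\mapsto z\cdot y/|z|$, we conclude that
$$\liminf_{\epsilon\to0}W_1(\nu_1^g,\nu)\ge\frac{\beta(z)}{2|z|}>\frac A2.\qquad∎$$

**Proof of Theorem 4.** Put $\phi(x)=\Phi(u_{i,x})$, which is continuous, and let $G$ be standard Gaussian in $T_x\mathcal X$. The first hypothesis, monotonicity of $\Phi$ and Jensen's inequality give
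$$K(x):=\mathbb E\,\phi(\exp_xsG)-\phi(x)+\Lambda ds^2\ \ge\ \mathbb E\,\Phi(u_{i,x}+sG\cdot b_x)-\Phi(u_{i,x})\ \ge\ 0.$$
If $X\sim\mathrm{vol}$, the geodesic flow preserves the law of $(X,G)$ by Liouville's theorem. Hence $\exp_XsG\sim\mathrm{vol}$ and $\int K\,d\mathrm{vol}=\Lambda ds^2$. Since $K\ge0$, it follows that $\int K\,d\mu_i\le M\Lambda ds^2$.

For 1-Lipschitz $v$, apply Lemma B.1 with the test function $\theta sv$ and the map $sb_x$, and integrate against $\mu_i$. This gives
$$\frac{\theta s}{\sqrt{2\pi}}\,W_1(\nu_i^g,\nu)\le\frac{\delta_i}2+M\Lambda ds^2.$$
Optimizing over $s$ proves the claim. ∎

## Appendix C. Proof of Proposition 3

**Part (a).** We have $\omega_\mu(0+)=\inf_sJ_\mu(s)/s$. As $s\downarrow0$, the quantity $j_s(\phi)=\mathbb E[\phi(X+sG)-\phi(X)]/s$ decreases to $\mathbb E\max_{w\in\partial\phi(X)}w\cdot G$. This limit is nonnegative, and it is zero exactly when $\partial\phi(X)$ is a.s. a singleton. This proves necessity.

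For sufficiency, $\{\phi\in\mathcal C:\phi(0)=0\}$ is compact under locally uniform convergence, and each $j_s$ is continuous on it by dominated convergence. Dini's theorem makes the convergence to zero uniform.

**Part (b).** Let $\gamma_\tau$ be the Gaussian density with covariance $\tau I$. The heat equation gives
$$\mathbb E\big[\phi(X+sG)-\phi(X)\big]=\frac12\int_0^{s^2}\!\!\int\Delta(\phi*\gamma_\tau)\,d\mu\,d\tau. \tag{C.1}$$
Since $|\nabla(\phi*\gamma_\tau)|\le1$, integration by parts bounds the inner integral by $V(\mu)$. Thus $J_\mu(s)\le V(\mu)s^2/2$, and we optimize over $s$.

**Part (c).** Summing over annuli gives $\int e^{-|x-x'|^2/(4\tau)}\,d\mu(x')\le C\tau^{(d-1+\alpha)/2}$. For $\tau\le1$, it follows that
$$(\mu*\gamma_\tau)(x)\le C\tau^{(\alpha-1)/2}e^{-(|x|-r)_+^2/4}.$$
For $\phi\in\mathcal C$, the distribution $\Delta\phi$ is a nonnegative measure. Testing it against a cutoff shows that its mass on any unit ball is at most $C(d)$. The inner integral in (C.1) equals $\int(\mu*\gamma_\tau)\,d\Delta\phi$, and is therefore at most $C\tau^{(\alpha-1)/2}$. This proves $J_\mu(s)\le Cs^{1+\alpha}$ for $s\le1$. For $s\ge1$, use $J_\mu(s)\le s\sqrt d$. The choice $s=\delta^{1/(1+\alpha)}$ bounds $\omega_\mu$.

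For optimality, take the density proportional to $|x_1|^{\alpha-1}$ on a centered cube inside $\mathbb B$. It satisfies the hypothesis. The function $\phi(x)=|x_1|$ gives
$$J_\mu(s)\ge C^{-1}s\,\mu(|x_1|\le s)\ge C^{-1}s\min(s,1)^\alpha.$$
Hence $\omega_\mu(\delta)\ge C^{-1}\delta^{\alpha/(1+\alpha)}$ for $\delta\le1$. ∎

## Appendix D. Proof of Theorem 5

We use the following facts from [AC11]. For absolutely continuous inputs, $\nu_0$ is unique and is supported in the convex hull of their supports. For two equally weighted inputs it is their displacement midpoint. There are continuous $g_i^0$ with $\sum_i\lambda_ig_i^0=0$ such that the unregularized value is
$$P_0=\sum_i\lambda_i\int\min_{y\in\mathcal Y}\big(c(x,y)-g_i^0(y)\big)\,d\mu_i(x).$$
Below, $C$ depends only on $d$ and $M$.

**Upper bound.** Define
$$\varphi_i(x)=\max_{y\in\mathcal Y}\Big\{x\cdot y+\frac{g_i^0(y)-|y|^2}2\Big\},\qquad U_i(x,y)=\varphi_i(x)-x\cdot y-\frac{g_i^0(y)-|y|^2}2\ge0.$$
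The function $\varphi_i$ is convex and $2\sqrt d$-Lipschitz. For all $x,x'\in\mathbb R^d$ and $y\in\mathcal Y$,
$$\varphi_i(x')\ge\varphi_i(x)+(x'-x)\cdot y-U_i(x,y). \tag{D.1}$$
Put $\sigma_i=\int U_i\,d\pi_i$ and $\sigma=\sum_i\lambda_i\sigma_i$. Since the plans have a common second marginal,
$$\sum_i\lambda_i\int c\,d\pi_i=P_0+2\sigma.$$
The same identity shows that $U_i$ vanishes a.e. under the unregularized optimal plans. By (D.1), $T_i=\nabla\varphi_i$ therefore pushes $\mu_i$ to $\nu_0$.

Bound $\varphi_i(x+sG)$ from below by (D.1) when $G\cdot(y-T_i(x))>0$, and by the tangent plane at $x$ otherwise. This gives
$$\frac s{\sqrt{2\pi}}|y-T_i(x)|\le\tfrac12U_i(x,y)+\mathbb E\,\varphi_i(x+sG)-\varphi_i(x).$$
Integrate, use $J_{\mu_i}(s)\le Cs^2$ from Proposition 3(c), and optimize over $s$:
$$W_1(\nu,\nu_0)\le\int|y-T_i(x)|\,d\pi_i\le C\sqrt{\sigma_i}. \tag{D.2}$$
After averaging over $i$, it remains to show that $\sigma\le C\ell^2$.

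Compare the optimal plans with the laws of $(X_i,T_i(X_i)+\ell W)$, where $X_i\sim\mu_i$ and $W$ is independent and uniform on $[-1,1]^d$. These competitors are feasible and have transport cost $P_0+d\ell^2/3$. In the quadratic case their penalty is $2^{d-1}\epsilon\ell^{-d}=2^{d-1}\ell^2$, so
$$2\sigma+\frac\epsilon2\sum_i\lambda_i\int h_i^2\,d\xi_i\le C\ell^2. \tag{D.3}$$

In the entropic case, let $(X_i,Y)\sim\pi_i$ and write $\mathsf h$ for differential entropy. The comparison gives
$$2\sigma\le\frac{d\epsilon}3+\epsilon\Big(\sum_i\lambda_i\,\mathsf h(Y\mid X_i)-d\ln(2\ell)\Big). \tag{D.4}$$
Let $x'=\operatorname{prox}_{\varphi_i}(x+y)$, so that $x+y-x'\in\partial\varphi_i(x')$. Adding the corresponding subgradient inequality to (D.1) gives $|x-x'|^2\le U_i(x,y)$.

The map $(x,y)\mapsto(x-x',x+y)$ is a composition of two shears, so it preserves Lebesgue measure. Under $\pi_i$, its first component has second moment at most $\sigma_i$, and its second component lies in $[-3,3]^d$. Subadditivity of entropy, the Gaussian maximum-entropy bound and $\mathsf h(X_i)\ge-\ln M$ yield
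$$\mathsf h(Y\mid X_i)\le\frac d2\ln\frac{2\pi e\sigma_i}d+d\ln6+\ln M.$$
By (D.4) and concavity of the logarithm, $2\sigma/\epsilon\le C+\frac d2\ln(\sigma/\epsilon)$. Hence $\sigma\le C\epsilon=C\ell^2$.

**Lower bound.** We first show that $\nu$ barely changes under shifts much smaller than $\ell$. We then choose inputs for which $\nu_0$ oscillates at such a scale. Take any two equally weighted inputs with densities at most $M=1$.

Fix a smooth function $\chi$, compactly supported in $(-2,2)^d$, with $\chi=1$ on $K=[-\frac32,\frac32]^d$. For $|t|\le t_1(d)$, the map $\Theta_t(y)=y+t\chi(y)e_1$ is a diffeomorphism of $\mathcal Y$ with Jacobian $j_t=1+t\,\partial_1\chi\in[\frac12,2]$. The plans $(\mathrm{id}\times\Theta_t)_\#\pi_i=h_i^t\xi_i$ are feasible, and
$$\mathcal E(h^t)=\sum_i\lambda_i\int\Big(|x-\Theta_t(y)|^2h_i+j_t\,R(h_i/j_t)\Big)\,d\xi_i.$$
The last term in the integrand equals $R(h_i)-\epsilon h_i\ln j_t$ in the entropic case and $\epsilon h_i^2/(2j_t)$ in the quadratic case. Using (D.3) in the latter case, the second derivative of $\mathcal E(h^t)$ is at most $C$. The first derivative vanishes at $t=0$ by optimality. Comparing also with the feasible midpoint,
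$$Ct^2\ge\mathcal E(h^t)-\mathcal E(h)\ge\mathcal E(h^t)+\mathcal E(h)-2\mathcal E\Big(\frac{h+h^t}2\Big)\ge\frac\epsilon8\|h_1^t-h_1\|_{L^p(\xi_1)}^2. \tag{D.5}$$
Here $p=2$ in the quadratic case. In the entropic case $p=1$, by Pinsker's inequality.

For $N\ge1$, the set $\Omega=\{|y-T_1(x)|\le N\ell\}$ has $\xi_1(\Omega)\le C(N\ell)^d$. By (D.2), $\pi_1(\Omega^c)\le C/N$. Since $h_1$ and $h_1^t$ are probability densities,
$$\|h_1^t-h_1\|_{L^1}\le2\pi_1(\Omega^c)+2\int_\Omega|h_1^t-h_1|\,d\xi_1\le\frac CN+CN^{d/2}\frac{|t|}\ell.$$
The last step uses (D.5), together with the Cauchy–Schwarz inequality when $p=2$. Choosing $N$ large and then $\theta=\theta(d)\in(0,1)$ small, we obtain
$$\Big|\int(w-w\circ\Theta_t)\,d\nu\Big|\le\frac18\qquad\text{whenever }\|w\|_\infty\le1\text{ and }|t|\le\theta\ell. \tag{D.6}$$

Now choose $\rho\in[\theta\ell/2,\theta\ell]$ with $1/\rho\in\mathbb N$. Let $Q$ round the first coordinate to the nearest point of $\rho\mathbb Z$ and leave the other coordinates fixed. Take $\mu_1$ uniform on $\mathcal X$ and $\mu_2=(\frac{\mathrm{id}+Q}2)_\#\mu_1$. Both densities are at most $1$. Since $Q$ is a.e. the gradient of a convex function, $\nu_0=(\frac{3\,\mathrm{id}+Q}4)_\#\mu_1$. For $w(y)=\cos(2\pi y_1/\rho)$,
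$$\int w\,d\nu_0=\frac{\sin(3\pi/4)}{3\pi/4}>\frac14.$$

On the other hand, $w\circ\Theta_{\rho/2}=-w$ on $K$. The upper bound gives $\nu(K^c)\le2W_1(\nu,\nu_0)\le C\ell\le\frac1{16}$ for $\epsilon\le\epsilon_0(d)$. By (D.6),
$$2\int w\,d\nu\le2\nu(K^c)+\frac18\le\frac14.$$
Since $w$ is $(2\pi/\rho)$-Lipschitz, we conclude that
$$W_1(\nu,\nu_0)\ge\frac\rho{16\pi}\ge\frac{\theta\ell}{32\pi}.\qquad∎$$
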